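# An All-or-Nothing Law for Exact Invariance to Shifts and Bi-Lipschitz Pixel Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

How much selectivity must a representation give up in order to be invariant? We answer this question for arbitrary feature maps on finitely supported, finite-alphabet images on $\mathbb Z^d$. The maps are required to be exactly invariant to shifts and to a family of pixel permutations with uniformly bounded bi-Lipschitz constants. Of the $\Theta(n^d)$ bits in an image of side $n$, the most selective such map either loses only $O(n^{d-1}\log n)$ or keeps only $O(n^{d-1}\log n)$. Behind this law is a classification: the transformations are affine along a sublattice of finite index, or they respect finitely many families of parallel lattice flats, or they leave nothing visible except the histograms on finitely many cosets. As an application, take any bijection of $\mathbb Z^2$ within bounded distance of a rotation whose angle is not a multiple of $90^\circ$. Every feature map invariant to it and to shifts is a function of such histograms, whatever its architecture.

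## 1 Introduction

Hierarchical models of recognition alternate filtering with pooling, so that their output ignores certain transformations of the input and still tells objects apart. Smale et al. [13] formalized these models. Bouvrie, Rosasco and Poggio [2] then singled out the quantitative trade-off between invariance and selectivity as a central problem, and asked which transformations a hierarchy can ignore. They worked with groups $T\rtimes R$ in which the translations $T$ are normal. For their architecture they found only orthogonal invariances of images, and they suggested that other architectures might allow more.

Once a compact group is given, much is now known about invariant features that separate its orbits [1, 7]. This does not settle the trade-off, because a model that ignores some transformations also ignores the whole group they generate, and that group may be hard to identify. On the pixel grid, networks can be exactly invariant to quarter turns and reflections [4]. Other rotations are handled in the continuum and hold approximately after sampling [14]. Yet every rotation can be implemented as a permutation of the pixels [11], with none of the loss caused by repeated rounding [8]. It is natural to ask whether some architecture could be exactly invariant to such a permutation and remain selective.

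This paper studies that question for all architectures at once. We allow shifts together with any family of pixel permutations whose bi-Lipschitz constants are uniformly bounded. We show that the fraction of image information that survives exact invariance tends to zero or to one (Theorem 1). We also show that the normality assumption of [2] is forced, up to finite index, unless the transformations respect families of parallel flats or the model sees only histograms (Theorem 2).

The closest mathematical results concern groups that contain a regular abelian subgroup. Burnside proved that a transitive group of prime degree is affine or doubly transitive (see [5]). Li [9] determined the finite primitive groups of this kind, using the classification of finite simple groups. Those results do not apply here, since a digital rotation need not descend to a finite torus. On the infinite grid, automorphisms of connected, locally finite Cayley graphs are affine [10], but our groups need not preserve any such graph. Semenov and Soprunov [12] treat the one-dimensional structures definable from the successor relation. To our knowledge, the classification below is new. Its proof borrows two ideas from dynamics: the half-space argument of Boyle and Lind [3], in the convex form due to Donoso, Maass and Petite [6], and the classical fact that products of weakly mixing actions are ergodic. We prove the versions we need.

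Section 2 gives the definitions and main theorems. Section 3 derives both theorems from one statement about permutation groups, which is proved in the Appendix. Section 4 treats rotations and strings.

## 2 Selectivity of an Invariant Feature Map

### 2.1 Images, Transformations and Selectivity

Let $S=\mathbb Z^d$, with $d\ge1$ and the Euclidean norm, and fix $q\ge2$. An *image* is a function $f:S\to\{0,\dots,q-1\}$ with finite support. The symbol $0$ is the blank background. A *feature map* is any function $\Phi$ on images. It is *invariant* to a permutation $r$ of $S$ if $\Phi(f\circ r)=\Phi(f)$ for all images $f$, of all sizes.

Write $t_a(x)=x+a$. For a subgroup $L\le S$, let $T_L=\{t_a:a\in L\}$, and put $T=T_S$.

**Definition 1** (Admissible family). *A family $\mathcal R$ of permutations of $S$ is admissible if there is a constant $C$ such that $r$ and $r^{-1}$ are $C$-Lipschitz for every $r\in\mathcal R$.*

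Any finite family of bi-Lipschitz permutations is admissible. A permutation within bounded distance of an invertible linear map is bi-Lipschitz. We write $G$ for the group generated by $T$ and $\mathcal R$. Lipschitz constants need not be bounded on $G$.

**Definition 2** (Selectivity). *Let $I(n)$ be the base-two logarithm of the number of $G$-orbits that contain an image supported in $[n]^d=\{1,\dots,n\}^d$.*

A $G$-invariant feature map takes at most $2^{I(n)}$ values on these images, and the map sending an image to its orbit attains this number. Without any invariance there would be $n^d\log_2q$ bits.

The *$K$-histogram* of an image, for a subgroup $K\le S$, records how often each nonblank symbol occurs in each coset of $K$.

### 2.2 The Trade-off

Implied constants below may depend on $d$, $q$ and $\mathcal R$.

**Theorem 1.** *For every admissible family, exactly one of the following holds.*

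1. $I(n)\ge n^d\log_2q-O(n^{d-1}\log n)$.
2. *There is a subgroup $K\neq0$ such that every $G$-invariant feature map is a function of the $K$-histogram. In this case $I(n)=O(n^{d-\operatorname{rank}K}\log n)$.*

Section 4 shows that the order $n^{d-1}\log n$ is attained on both sides when $d\ge2$, and that the uniform constant in Definition 1 cannot be dropped.

The subgroup $T_\Lambda$ is normal in $G$ precisely when every $g\in G$ satisfies
$$g(x+\ell)=g(x)+A_g\ell\qquad(x\in S,\ \ell\in\Lambda)\tag{1}$$
for some automorphism $A_g$ of $\Lambda$.

**Theorem 2.** *Every admissible family is of at least one of the following types.*

- ***Crystalline.*** *Equation (1) holds for a subgroup $\Lambda$ of finite index. Then $I(n)\ge n^d\log_2q-O(\log n)$.*
- ***Laminar.*** *There are subgroups $L_1,\dots,L_m$, with $m\ge1$, whose sum is direct and whose ranks lie strictly between $0$ and $d$, such that $G$ permutes their $m$ coset partitions.*
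- ***Orderless.*** *There is a subgroup $K$ of finite index, whose cosets $G$ permutes, such that every $G$-invariant feature map is a function of the $K$-histogram. Then $I(n)=O(\log n)$.*

The first two types are conditions on the generators alone. Ruling them out therefore proves a collapse of selectivity without any computation of orbits.

## 3 A Group-Theoretic Account of the Trade-off

### 3.1 Bounded Transformations and Blocks

Let $\bar G$ be the group of permutations that agree on each finite set with some element of $G$. The image $f\circ g^{-1}$ depends only on the restriction of $g$ to the support of $f$. Hence every $G$-invariant feature map is $\bar G$-invariant.

The *displacement* of a permutation is $\|b\|=\sup_x|b(x)-x|$. Put
$$B=\{b\in\bar G:\|b\|<\infty\}.$$
This group contains $T$. It is normalized by $G$, because $\|gbg^{-1}\|\le\operatorname{Lip}(g)\|b\|$. A diagonal argument, applied to the permutations and their inverses, shows that a sequence in $B$ with bounded displacements has a subsequence converging pointwise to an element of $B$.

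**Definition 3** (Block). *A subgroup $L\le S$ is a block if $B$ permutes its cosets.*

**Lemma 1.**

(a) *Every $B$-invariant equivalence relation on $S$ is congruence modulo a block.*

(b) *Sums and intersections of blocks are blocks.*

(c) *Each $g\in G$ maps the cosets of a block $L$ onto the cosets of a block $g_*L$. The bijection $g_*$ preserves inclusions, sums, intersections, indices and ranks.*

(d) *Let $K$ be a block and $L\le K$. If $B_K=\{b\in B:bK=K\}$ permutes the cosets of $L$ in $K$, then $L$ is a block.*

*Proof.* A translation-invariant equivalence relation is congruence modulo the class of $0$, which gives (a). Joins and meets of invariant relations are invariant, which gives (b).

Since $g$ normalizes $B$, it permutes the $B$-invariant partitions. Inclusions, sums, intersections and indices can be read from the partitions. Rank is the growth exponent of a coset, which a bi-Lipschitz map preserves. This gives (c).

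For (d), let $x-y\in L$ and $b\in B$. The element $t_{-b(y)}bt_y$ fixes $0$, so it stabilizes $K$ and hence $L$. Evaluating it at $x-y$ gives $b(x)-b(y)\in L$. ∎

The main work of the paper is the following result.

**Theorem 3.** *If the intersection $K$ of all nonzero blocks is nonzero, then $\bar G$ contains every permutation of $S$ that preserves each coset of $K$.*

The opposite case is elementary.

**Proposition 1.** *Suppose that $\mathcal R$ is admissible and that the nonzero blocks have zero intersection. Then either two nonzero blocks intersect in $0$, or (1) holds for some subgroup $\Lambda\ne0$.*

*Proof.* Suppose that any two nonzero blocks intersect nontrivially. The blocks of least positive rank then have a common rational span, so their sum $K_0$ is a block of that rank. Every nonzero block meets $K_0$ in a block of finite index in $K_0$.

Let $K_j$ be the intersection of the finitely many blocks of index at most $j$ in $K_0$. These subgroups are nonzero and decrease to $0$. By Lemma 1(c), $G$ permutes the cosets of each. Choose $\Lambda=K_j$ with no nonzero vector of length at most $2C$.

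For $r\in\mathcal R$, $\ell\in\Lambda$ and $|x-y|=1$, the vector
$$[r(x+\ell)-r(x)]-[r(y+\ell)-r(y)]$$
lies in $\Lambda$ and has length at most $2C$, so it vanishes. Thus $A_r\ell=r(x+\ell)-r(x)$ is independent of $x$. The map $A_r$ is additive, and it is bijective because $r$ maps cosets onto cosets. Every generator of $G$ therefore normalizes $T_\Lambda$. ∎

### 3.2 Counting Orbits and Classifying Families

*Proof of Theorem 1.* A subgroup of rank $\delta$ has $O(n^{d-\delta})$ cosets that meet $[n]^d$. Two images with the same $K$-histogram differ by a permutation preserving each coset of $K$. So if the nonzero blocks have nonzero intersection, Theorem 3 gives alternative 2.

Otherwise Proposition 1 applies. For $F\subseteq[n]^d$, we bound the number of restrictions $g|_F$ with $g\in G$ and $g(F)\subseteq[n]^d$. A bound that is uniform in $F$ also bounds the number of images from one orbit that are supported in the box.

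Suppose that (1) holds with $\Lambda$ of rank $\delta\ge1$. Choose a representative in $F$ for each coset of $\Lambda$ that meets $F$. Add at most $\delta$ points of $F$ whose differences from their representatives span all such differences over $\mathbb Q$. By (1), the values of $g$ at the chosen points determine $g|_F$. Hence
$$I(n)\ge n^d\log_2q-O(n^{d-\delta}\log n).\tag{2}$$

Suppose instead that $L,L'$ are nonzero blocks with $L\cap L'=0$. Choose $O(n^{d-1})$ representatives in $F$ for the cosets of both that meet $F$. Let $U,U'$ be the spans of $g_*L\cap[-n,n]^d$ and $g_*L'\cap[-n,n]^d$. There are $n^{O(1)}$ possibilities for this pair, and $U\cap U'=0$. If $x\in F$ has representatives $y,y'$, then $g(x)$ is the unique point of
$$(g(y)+U)\cap(g(y')+U').$$
There are therefore at most $n^{O(n^{d-1})}$ restrictions. Both cases give alternative 1. The two alternatives have incompatible growth rates. ∎

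*Proof of Theorem 2.* The bounds on $I(n)$ follow from (2) and from counting histograms.

If the intersection $K$ of the nonzero blocks is nonzero, then $G$ permutes its cosets. The family is laminar if $K$ has rank less than $d$, and orderless by Theorem 3 otherwise. If (1) holds with $\Lambda\ne0$, the family is laminar or crystalline according to the rank of $\Lambda$. By Proposition 1, it remains to consider the case where two nonzero blocks intersect in $0$.

The rational spans of blocks form a collection of subspaces closed under sums and intersections. Each such subspace $U$ is spanned by a largest block $L(U)$. By Lemma 1(c), $G$ acts on this collection and permutes the blocks $L(U)$ accordingly. Call a minimal nonzero member an *atom*. In the present case every atom is a proper subspace.

If the sum of all atoms is proper, its largest block shows that the family is laminar. Next, an atom that is not contained in the sum of the others meets that sum in $0$, by minimality. If such atoms exist, their sum is direct and $G$ permutes them, so the family is again laminar.

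We may thus assume that, for every atom $U$, the subgroup $\Lambda_U=\sum_{U'\ne U}L(U')$, summed over the other atoms, has finite index. For $b\in B$, $\ell\in L(U)$ and $\ell'\in L(U')$,
$$b(x+\ell+\ell')-b(x+\ell)-b(x+\ell')+b(x)\in L(U)\cap L(U')=0.$$
Hence $b(x+\ell)-b(x)$ is $\Lambda_U$-periodic in $x$. For $\ell\in L(U)\cap\Lambda_U$ this gives
$$b(x+j\ell)=b(x)+j\,[b(x+\ell)-b(x)]\qquad(j\ge1).$$
Since $\|b\|$ is finite, the bracket equals $\ell$, so $t_\ell$ is central in $B$. As $U$ varies, these vectors $\ell$ span $\mathbb Q^d$.

A permutation that commutes with $T$ is a translation. The center of $B$ is therefore $T_\Lambda$ for some $\Lambda$ of finite index. It is normalized by $G$, so the family is crystalline. ∎

## 4 Analysis of Particular Transformations

### 4.1 Rotations of Images and Volumes

A *discretization* of an invertible linear map $A$ is a permutation $r$ of $S$ with $\sup_x|r(x)-Ax|<\infty$. No further regularity is assumed. If $r$ satisfies (1), then $A_r=A$ on $\Lambda$. If $r$ maps a coset of $L$ onto a coset of $L'$, then $A$ maps the real span of $L$ onto that of $L'$.

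**Corollary 1.** *Let $r$ be a discretization of a planar rotation whose angle $\theta$ is not a multiple of $90^\circ$. There is a subgroup $K\le\mathbb Z^2$ of finite index, whose cosets $r$ permutes, such that every feature map invariant to $r$ and to shifts is a function of the $K$-histogram.*

*Proof.* In the crystalline case the rotation preserves a sublattice of finite index, so its entries are rational and its trace is an integer. In the laminar case it permutes one or two lines, so its square preserves a line. Either condition makes $\theta$ a multiple of $90^\circ$. Theorem 2 leaves only the orderless case. ∎

Thus a quarter turn costs $O(\log n)$ bits, while any angle that is not a multiple of it leaves $O(\log n)$ bits. The subgroup $K$ is needed in general: rotating an image as an array of rigid $m\times m$ tiles preserves every coset of $m\mathbb Z^2$.

**Example 1** (Three shears). Let $[\cdot]$ denote rounding, and put $\alpha=-\tan(\theta/2)$ and $\beta=\sin\theta$. The rounded form of Paeth's algorithm [11] is $r=\sigma_1\sigma_2\sigma_1$, where
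$$\sigma_1(x,y)=(x+[\alpha y],y),\qquad\sigma_2(x,y)=(x,y+[\beta x]).$$
Suppose that $\alpha$ is irrational, as it is for $30^\circ$ and $45^\circ$. We claim that $K=\mathbb Z^2$, so that only the ordinary histogram survives.

If $(m,0)\in K$, then $K$ contains
$$r(p+(m,0))-r(p)=\big(m+[\alpha(z+j)]-[\alpha z],\ j\big),\qquad j=[\beta(x+m)]-[\beta x],$$
where $(x,z)=\sigma_2\sigma_1(p)$ is an arbitrary pixel. Take such an $m$ so large that $j\ne0$. As $z$ varies, the first coordinate takes two consecutive values, so $(1,0)\in K$. Now take $m=1$ and choose $x$ with $j=\pm1$. This proves the claim.

**Example 2** (Equivariant layers). Let $\Psi$ map images to functions on $\mathbb Z^2$, and suppose that it commutes with shifts and with $r$ as in Corollary 1. Then $\Psi(f)(x)$ is unchanged when an element of $\bar G$ acts on both $f$ and $x$. The family $\{r\}$ is neither crystalline nor laminar, so the proof of Theorem 2 shows that Theorem 3 applies. We can therefore fix $x$ and move all other nonblank pixels arbitrarily far away. If $\Psi$ has a finite receptive field, it must act on each pixel separately.

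**Corollary 2.** *Let $A_1,A_2$ be rotations of $\mathbb R^3$ about different axes, neither of whose twelfth powers is the identity. Any pair of discretizations of $A_1$ and $A_2$ is orderless.*

*Proof.* A rotation of $\mathbb R^3$ that preserves a full lattice has integer trace, so its order divides $12$. This excludes the crystalline case. In the laminar case $m\le3$, so both $A_i^6$ preserve the span of $L_1$. Their angles are not multiples of $180^\circ$. Their only proper nonzero invariant subspaces are therefore their axes and the perpendicular planes, and these differ. ∎

### 4.2 Strings, Lines and Trees

There is no laminar case when $d=1$, so Theorem 2 becomes a dichotomy.

**Corollary 3.** *An admissible family of permutations of $\mathbb Z$ is of one of two kinds.*

- *For some $m\ge1$, every member satisfies $r(x+m)=r(x)\pm m$, with the sign depending only on $r$. Invariance then costs $O(\log n)$ bits.*
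- *For some $m\ge1$, every $G$-invariant feature map depends only on the symbol counts in the residue classes modulo $m$.*

String reversal, which is studied in [2], is of the first kind. The last two examples show the limits of Theorem 1.

**Example 3** (Lines). Let $d\ge2$. If $\mathcal R$ consists of one transposition of adjacent pixels, the orbits are the histograms along parallel lines, taken up to shift. Hence $I(n)=\Theta(n^{d-1}\log n)$.

Suppose instead that $\mathcal R$ consists of the exchanges of the first coordinate axis with its adjacent parallel lines. The $\lambda=n^{d-1}$ lines of an image can then be rearranged freely, so $2^{I(n)}\le\binom{q^n+\lambda-1}{\lambda}$. Each line remains rigid, and the loss is $\Theta(n^{d-1}\log n)$ bits.

**Example 4** (Trees). Let $d=1$ and $q=2$. For $j\ge0$, let $r_j$ add $2^j$ to every multiple of $2^j$ and fix all other integers. Each $r_j$ is bi-Lipschitz, but the constants are unbounded.

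For $n=2^m$, view the residues modulo $n$ as the leaves of the binary tree of congruence classes. Every generator acts on this tree. A translate of $r_j$ exchanges the two subtrees below a chosen node of depth $j$ and fixes the other leaves, so $G$ induces every tree automorphism. Translates of $r_m$ return the pixels to the box.

The number $a_m$ of orbits therefore satisfies $a_0=2$ and $a_{m+1}=a_m(a_m+1)/2$. For $m\ge1$ this gives $(3/2)^{n/2}\le a_m\le3^{n/2}$, so
$$0.29\,n\le I(n)\le0.80\,n.$$
An intermediate trade-off is thus possible when the generators have unbounded Lipschitz constants.

## 5 Conclusion

For shifts and uniformly bi-Lipschitz pixel permutations, exact invariance preserves almost all of the information in large images or almost none of it. Outside the laminar case, a selective model exists precisely when the translations contain a subgroup of finite index that is normal in $G$. Up to finite index, this is the setting adopted in [2], and the obstruction to leaving it does not depend on the architecture.

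The results concern exact invariance on images of all sizes. They do not cover interpolated transformations or approximate invariance, and they do not bound the number of transformations needed to connect two images. The positive bounds count orbits and do not assert that an efficient network separates them.

## Appendix: Proof of Theorem 3

Let $K\ne0$ be the intersection of the nonzero blocks, with basis $z_1,\dots,z_\delta$. An unqualified *coset* is a coset of $K$. The *support* of a permutation is the set of points it moves.

Let $N$ be the group of elements of $B$ that preserve every coset. It contains $T_K$, is normal in $B$, and is closed under pointwise limits with bounded displacement. The orbits of a normal subgroup form an invariant partition, so Lemma 1(a) gives the following.

> **(★)** A $B$-invariant equivalence relation is either equality or has each coset inside one class. In particular, a nontrivial subgroup of $N$ that is normal in $B$ is transitive on each coset.

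Tuples of points will have distinct entries. Two tuples $(x_i)$ and $(y_i)$ are *congruent* if $x_i-y_i\in K$ for all $i$. It suffices to prove that $N$ carries each finite tuple to every congruent tuple.

We first find a subspace $E$ near which nontrivial elements of $N$ can be supported. If $K\not\subset E$, these elements let us move points one at a time. If $K\subset E$, every element of $B$ turns out to be periodic along $K$, and we use Fourier analysis.

### A.1 Shrinking Supports

**Lemma 2.** *Two nontrivial subgroups $M,M'\le N$ that are normal in $B$ intersect nontrivially.*

*Proof.* Otherwise they commute. Their restrictions $P,P'$ to $K$ are transitive by (★). A permutation commuting with a transitive group is determined by its value at one point. Hence $P$ and $P'$ are regular, and each is the full centralizer of the other.

Choose elements of $P'$ sending $0$ to $z_1,\dots,z_\delta$. Their $T_K$-conjugates generate a transitive subgroup of $P'$, which must be $P'$. These conjugates have bounded displacements, so by regularity there are finitely many. Thus some $T_\Lambda$ of finite index in $T_K$ centralizes $P'$, and so lies in $P$.

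By regularity, $T_{2\Lambda}$ has finite index $j$ in $P$. The $j!$-th powers of elements of $M$ generate a nontrivial subgroup that is normal in $B$. Its restriction to $K$ lies in $T_{2\Lambda}$, contrary to (★). ∎

For $\nu\in\mathbb R^d$, let $N_\nu$ consist of the elements of $N$ on whose support $\nu\cdot x$ is bounded below. This subgroup is normal in $B$, and $N_\nu\cap N_\mu\le N_{\nu+\mu}$. By Lemma 2,
$$\Sigma=\{\nu:N_\nu\ne1\}$$
is a convex cone. Put $V=\Sigma\cap(-\Sigma)$ and $E=V^\perp$.

From now on, $M$ denotes the group of elements of $N$ supported within bounded distance of $E$. It is the intersection of $N$ with the groups $N_{\pm\nu}$, for $\nu$ in a basis of $V$. It is therefore normal in $B$, and nontrivial by Lemma 2.

By (★) we can fix $h_i\in M$ with $h_i(0)=z_i$. Let $\mathcal H$ be the set of all conjugates $t_xh_it_{-x}$, with $x\in S$. Such a conjugate sends $x$ to $x+z_i$, so $\mathcal H$ generates a group that is transitive on every coset.

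**Lemma 3.** *For every $R$, the set $X_R$ of elements of $N$ with displacement at most $R$ and support within distance $R$ of $E$ is finite.*

*Proof.* Suppose that $X_R$ is infinite, so that $E\ne0$. Let $\Omega$ be the set of unit vectors $\nu\in E$ for which some $h\in N$ satisfies
$$\|h\|\le2R,\qquad h(0)\ne0,\qquad h(x)=x\ \text{ whenever }\nu\cdot x<0.$$
Then $\Omega\subset\Sigma$, and taking pointwise limits shows that $\Omega$ is compact.

We will show that for each unit vector $e\in E$, some $\nu\in\Omega$ has $\nu\cdot e\ge0$. The separation theorem then puts $0$ in the convex hull of $\Omega$. Some $\nu\in\Omega$ therefore has $-\nu\in\Sigma$, so $\nu\in V\cap E=0$, a contradiction.

Let $\pi$ be the orthogonal projection onto $E$. Fix $n\ge1$, and for $s\ge0$ put
$$Z_s=\{x\in S:|\pi x-se|\le n+s/n\}.$$
The elements of $X_{R+d}$ have finitely many restrictions to $Z_0$, say $J$. Choose $J+1$ elements of $X_R$, and a finite set $F$ on which they are pairwise distinct. For large $s$, a lattice point $a$ nearest to $se$ satisfies $F+a\subset Z_s$.

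Conjugating the chosen elements by $t_a$ puts them in $X_{R+d}$. Two of the conjugates, $b$ and $b'$, agree on $Z_0$ but not on $Z_s$. The element $h=b^{-1}b'$ has displacement at most $2R$. Its support stays near $E$, misses $Z_0$ and meets $Z_s$.

Let $s_n>0$ be the first parameter at which $Z_{s_n}$ meets this support, say at $p$. Put $\rho_n=n+s_n/n$. By minimality, the support misses the open cylinder $|\pi x-s_ne|<\rho_n$, and $\nu_n=(\pi p-s_ne)/\rho_n$ is a unit vector.

The function $|\pi p-se|-n-s/n$ is positive for $s<s_n$ and zero at $s_n$. Its derivative there is nonpositive, which says that $\nu_n\cdot e\ge-1/n$. The element $t_{-p}ht_p$ moves $0$ and fixes every $x$ with
$$2\nu_n\cdot x+|\pi x|^2/\rho_n<0.$$
Since $\rho_n\to\infty$, a subsequential limit gives the required $\nu\in\Omega$. ∎

### A.2 The Case $K\not\subset E$

Choose $\nu\in V$ not orthogonal to $K$, and call $\eta(x)=\nu\cdot x$ the *height* of $x$. Heights are unbounded in both directions on each coset, and bounded on the support of each element of $M$. Call two tuples *equivalent* if they lie in one $M$-orbit.

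**Step 1: Moving one point.** There is a constant $D>0$ with the following property. If $x-y\in K$, some element of $M$ sends $x$ to $y$ and fixes every point whose height is at distance at least $D$ from the interval between $\eta(x)$ and $\eta(y)$.

To see this, write $y-x$ as a sum of vectors $\pm z_i$. Order them by taking a step of nonnegative height when the current height is at most $\eta(y)$, and a step of negative height otherwise. Such a step is available until the path ends. The heights stay within $\max_i|\eta(z_i)|$ of the interval. Each step is performed by an element of $\mathcal H$, or its inverse, whose support is within a fixed height of the current point.

Call a tuple *spread* if its heights differ pairwise by at least $D$. Two congruent spread tuples with the same height order are equivalent. Indeed, both can be moved to one spread tuple far above them, starting with the highest entry.

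**Step 2: Every pair is equivalent to a spread pair.** Relate $x$ and $y$ if $\eta(hx)-\eta(hy)$ is bounded as $h$ ranges over $M$. This equivalence relation is $B$-invariant, because $M$ is normal and elements of $B$ have finite displacement. By Step 1, a spread pair within a coset is not related. By (★) the relation is equality, which proves the claim.

**Step 3: The order of a spread pair can be reversed.** Fix cosets $Q,Q'$, possibly equal. By Step 1, it suffices to reverse one spread pair $(x,y)\in Q\times Q'$ with $y$ above $x$.

Let $w$ exceed twice the range of heights on a fundamental parallelepiped of $K$. Take $x\in Q$ and $h\in M$ with $\eta(hx)\ge\eta(x)+2D+w$, and put $a=\eta(x)+D$. We need $y\in Q'$ with $\eta(y)\ge a$ and $\eta(hy)\le a+w$.

Suppose there is none. Choose a height $c>a+w$ above the support of $h$, and put
$$Y=Q'\cap\eta^{-1}[a,c],\qquad Y_0=Q'\cap\eta^{-1}[a,a+w].$$
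Then $h(Y)\subset Y\setminus Y_0$, so the sets $h^j(Y_0)$, for $j\ge0$, are disjoint subsets of $Y$. For every $J$ and $\rho$,
$$J\cdot\#\{y\in Y_0:|y|\le\rho\}\le\#\{y\in Y:|y|\le\rho+J\|h\|\}.$$
Both slabs have $\Theta(\rho^{\delta-1})$ points in a ball of large radius $\rho$. Letting $\rho\to\infty$ bounds $J$ by a constant, a contradiction.

**Step 4: Longer tuples.** Consider a tuple with two distinguished entries $x,y$. Suppose that the other entries are spread, and that their heights are at distance at least $D$ from the interval between $\eta(x)$ and $\eta(y)$. Let $h\in M$ take $(x,y)$ to a spread pair.

By Step 1, we can move the higher entries up and the lower entries down, outermost first, keeping them spread and leaving $x,y$ fixed. Move them beyond the support of $h$ and far beyond $hx,hy$. Applying $h$ now gives a spread tuple.

Together with Step 3, this procedure exchanges any two consecutive entries in the height order of a spread tuple. All congruent spread tuples are therefore equivalent.

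Finally, assume by induction that congruent $(k-1)$-tuples are equivalent. Given a $k$-tuple, move its first $k-1$ entries to heights at least $2D$ apart. The last entry is then less than $D$ in height from at most one of them. If there is such an entry, apply the procedure above to that pair, using Step 2. Every $k$-tuple is thus equivalent to a spread one, and so to every congruent tuple. This proves Theorem 3 when $K\not\subset E$.

### A.3 The Case $K\subset E$

In this part a *lattice* is a subgroup of finite index in $K$. A function is *periodic* if it is invariant under a lattice.

**Lemma 4.** *Every $b\in B$ commutes with $T_\Lambda$ for some lattice $\Lambda$.*

*Proof.* For a sufficiently large $R$, every element of $\mathcal H\cup b^{-1}\mathcal Hb$ is conjugate by a translation to an element of $X_R$. Since $K\subset E$, the group $T_K$ acts on $X_R$ by conjugation. By Lemma 3, some lattice $\Lambda$ acts trivially. Thus $T_\Lambda$ commutes with $\mathcal H\cup b^{-1}\mathcal Hb$.

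For $\ell\in\Lambda$, the element $c_\ell=bt_\ell b^{-1}t_{-\ell}$ commutes with $\mathcal H$ and has displacement at most $2\|b\|$. On any coset it is determined by its value at one point. The maps $t_\ell b^{-1}t_{-\ell}=b^{-1}c_\ell$ therefore have at most $J$ restrictions to that coset, where $J$ depends only on $\|b\|$ and $d$.

So the restriction of $b^{-1}$ to each coset has a stabilizer of index at most $J$ in $\Lambda$. Hence $b$ commutes with $T_{J!\Lambda}$. ∎

Call $u:S\to K$ a *slip* if two conditions hold. First, for some lattice $\Lambda$, the function $u$ is $\Lambda$-periodic and takes values in $\Lambda$. Second, the permutation $s_u(x)=x+u(x)$ belongs to $N$. In this case $s_u^j=s_{ju}$ for all integers $j$.

If $h\in N$ commutes with $T_\Lambda$, its $[K:\Lambda]!$-th power preserves each coset of $\Lambda$. That power is therefore $s_u$ for a slip $u$.

Let $\mathcal U$ be the set of functions $S\to\mathbb QK$ with a positive integer multiple that is a slip. For slips $u,v$, for $b\in B$, and for sufficiently divisible $m$, Lemma 4 gives
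$$s_{mu}s_{mv}=s_{m(u+v)},\qquad b^{-1}s_{mu}b=s_{m(u\circ b)}.$$
Hence $\mathcal U$ is a rational vector space, closed under $u\mapsto u\circ b$.

**Lemma 5.** *For every nonzero linear form $\xi$ on $\mathbb QK$, the functions $\xi\circ u$, with $u\in\mathcal U$, separate the points of $S$.*

*Proof.* Failure to be separated is a $B$-invariant equivalence relation. If it is not equality, then by (★) every $\xi\circ u$ is constant on each coset. Suppose that this is so.

For $h\in N$ and a coset $Q$, let $\mu_Q(h)$ be the mean over $Q$ of the periodic function $\xi(hx-x)$. By Lemma 4, elements of $B$ permute the cosets of all sufficiently fine lattices, and so preserve means. Telescoping the displacements gives
$$\mu_Q(hh')=\mu_Q(h)+\mu_Q(h'),\qquad\mu_Q(b^{-1}hb)=\mu_{bQ}(h).$$
Thus $N'=\bigcap_Q\ker\mu_Q$ is normal in $B$.

If $N'=1$, then $N$ is abelian, so its restriction to $K$ is $T_K$. The squares in $N$ then form a nontrivial normal subgroup of $B$ that is not transitive on $K$, contrary to (★).

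Otherwise (★) gives $h\in N'$ such that $c=h(0)$ has $\xi(c)\ne0$. Let $h$ commute with $T_\Lambda$, and choose $j\ge1$ with $jc\in\Lambda$. The conjugate $t_{ic}ht_{-ic}$ sends $ic$ to $(i+1)c$. A product $g\in N'$ of these conjugates therefore commutes with $T_\Lambda$ and sends $0$ to $jc$.

Some power $g^l$, with $l\ge1$, equals $s_u$ for a slip $u$, and $u(0)=ljc$. Since $\xi\circ u$ is constant on $K$, we get $\mu_K(g^l)=lj\,\xi(c)\ne0$. This contradicts $g\in N'$. ∎

**Lemma 6.** *For every tuple $(x_1,\dots,x_k)$ there is an $m\ge1$ such that its $N$-orbit contains $\prod_i(x_i+mK)$.*

*Proof.* We first show that evaluation at the tuple maps $\mathcal U$ onto $(\mathbb QK)^k$. For $k=1$ this holds because constant functions belong to $\mathcal U$. If it fails for some $k\ge2$, then after reordering there are linear forms $\xi_i$, with $\xi_1\ne0$, such that
$$\sum_i\xi_i(v(x_i))=0\qquad(v\in\mathcal U).\tag{3}$$

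Put $c_i(u)=u(x_i)-u(x_1)$ for $i\ge2$. By Lemma 5, each $c_i$ maps $\mathcal U$ onto $\mathbb QK$. A rational vector space is not a finite union of proper subspaces. We can therefore choose slips $u_1,\dots,u_\delta$ in succession so that
$$c_{i_1}(u_1),\ \dots,\ c_{i_\delta}(u_\delta)$$
are independent for every choice of indices $i_1,\dots,i_\delta\ge2$. Each choice generates a lattice. Let $\Lambda$ be the intersection of these finitely many lattices.

Fix $v\in\mathcal U$ and a slip $u$. Applying (3) to $v\circ t_{y-ju(x_1)}\circ s_u^j$ gives
$$\xi_1v(y+x_1)=-\sum_{i\ge2}\xi_iv\big(y+x_i+jc_i(u)\big)\qquad(y\in S,\ j\in\mathbb Z).$$
Average over a full period in $j$. This writes the left side as a sum of periodic functions of $y$, the $i$-th of which is invariant under $c_i(u)$. On any coset, every character of $K$ in the finite Fourier expansion of $\xi_1\circ v$ is therefore trivial on some $c_i(u)$.

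Taking $u=u_1,\dots,u_\delta$ shows that each such character is trivial on $\Lambda$. Hence $\xi_1\circ v$ is $\Lambda$-periodic for every $v\in\mathcal U$, contrary to Lemma 5.

We can now choose $v_{ij}\in\mathcal U$ equal to $z_j$ at $x_i$ and to $0$ at the other entries. For sufficiently divisible $m$, all the $mv_{ij}$ are slips for one common lattice. Composing the corresponding permutations adds their displacement functions, which proves the lemma. ∎

**Lemma 7.** *For congruent tuples $(x_i),(y_i)$ and every $m\ge1$, there is an $h\in N$ such that $h(x_i+mK)$ meets $y_i+mK$ for all $i$.*

*Proof.* For a coset $Q$, let $\mathsf H_Q$ be the completion of the complex periodic functions on $Q$ in the mean-square norm. By Lemma 4, $N$ acts unitarily on this space. After a choice of origin, the characters of $K$ of finite order form an orthonormal basis. They are joint eigenvectors of $T_K$ with distinct eigenvalues.

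We claim that a finite-dimensional $N$-invariant subspace contains only constants. By translation we may take $Q=K$. The subspace is $T_K$-invariant, so it is spanned by characters. If one of them is nonconstant, the joint level sets of the subspace form an $N$-invariant partition of $K$ into $j$ classes, with $1<j<\infty$.

Every such partition is a coset partition, so there are finitely many with $j$ classes. The group $B_K$ normalizes $N$ and hence permutes them. By Lemma 1(d), their common refinement gives a nonzero block strictly inside $K$. This is impossible, and the claim follows.

Next, a nonzero invariant vector in a tensor product of two unitary representations defines a nonzero Hilbert–Schmidt intertwiner $A$ from the conjugate of the second into the first. An eigenspace of $AA^*$ for a positive eigenvalue is a finite-dimensional invariant subspace of the first. Split each $\mathsf H_{x_i+K}$ into the constants and their orthogonal complement. The claim then shows that the only invariant vectors in $\bigotimes_i\mathsf H_{x_i+K}$ are constants.

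Put $\varphi=\bigotimes_i1_{x_i+mK}$ and $\psi=\bigotimes_i1_{y_i+mK}$. The point of least norm in the closed convex hull of $N\varphi$ is invariant. It has the same mean as $\varphi$, so it is a positive constant, and its inner product with $\psi$ is positive. Hence $\langle h\varphi,\psi\rangle>0$ for some $h\in N$. This inner product is the product of the densities of the required intersections. ∎

Given two congruent tuples, choose $m$ so that Lemma 6 applies to both. By Lemma 7 their $N$-orbits meet, so they coincide. This completes the proof of Theorem 3. ∎
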